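# Finite-state Strategies in Delay Games: A Linear Exponent for Every Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much lookahead is needed in a delay game if all we know about its winning condition is that it can be aggregated? For a deterministic automaton with $n$ states and a strong aggregation with $\mu$ values that is computed by a monitor, Zimmermann showed that blocks of length $2^{n^2(\mu+1)}$ suffice whenever some lookahead does. We lower this to $O(4^{n\mu}\log(n\mu+1))$, remove the monitor from the assumptions, and transfer finite-state strategies without adding a state. The delay-free game in the reduction shrinks to size $2^{O(n\mu)}$. For weak aggregations, the same holds with respect to constant delay functions. These results assume neither regularity, nor determinacy, nor finite memory. If, in addition, the aggregated condition needs only $h$ memory states in finite arenas, then strategies with $h\cdot 2^{n\mu}$ states suffice. Lower bounds over growing alphabets show that, as $n$ and $\mu$ grow, the exponent of the block length is optimal up to a factor of $2+o(1)$, and that of the number of states up to a factor of $1+o(1)$.

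## 1 Introduction

How much lookahead is needed in a delay game if all we know about its winning condition is that it can be aggregated? In a delay game, Player $I$ produces an infinite input word and Player $O$ answers with an infinite output word. She may lag behind him, and so she sees part of the future input before each decision. An aggregation assigns one of finitely many values to each finite run of the automaton recognizing the winning condition. Roughly speaking, the values of the pieces of an infinite run have to determine whether it is accepting. Parity and Muller automata have aggregations, and so do parity automata with costs and max-automata.

Zimmermann [11] proved that an aggregation computed by a finite monitor is enough to remove the delay. For an automaton with $n$ states and an aggregation with $\mu$ values, he constructs a delay-free game of size $2^{O(n^2\mu)}$. Player $O$ wins this game if she wins with some lookahead (some constant lookahead, if the aggregation is only weak). A winning strategy with $N$ states for this game yields one with $N$ states for the game played in blocks of length $2^{n^2(\mu+1)}$. The exponent is quadratic because the reduction describes an input word by $n$ subsets of a set of size $n\mu$, one for each state in which the word might be entered.

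We show that two subsets at a time are enough. This improves the theorem for all the winning conditions it covers.

- Every block length $d\ge(\lceil\log_2(n\mu+1)\rceil+1)\cdot4^{n\mu}$ suffices, with the same number $N$ of states. This is below the earlier length for all $n\ge3$ and all $\mu$.
- The winner is that of a delay-free game with $2^{O(n\mu)}$ vertices.
- No monitor is needed.

We also show that the exponent $n\mu$ has the right order. For $n\geq5$ and $\mu\geq 3$, lookahead greater than $2^{(n-4)(\mu-2)}$ can be necessary. Next, if the aggregated condition needs at most $h$ memory states in finite arenas, then $h\cdot2^{n\mu}$ states suffice in every block game that Player $O$ wins. There are examples with $h\le\mu$ and exponentially large input alphabets that require $2^{(1-o(1))n\mu}$ states, however long the blocks are.

The idea is to let Player $O$ take each decision by binary search. She halves her set of options, consults a winning strategy on a pumped version of the next part of the input, and discards one half. Pumping then only has to preserve two sets. The difficulty is that her run may differ from that of the consulted strategy at every point where they are compared. As the acceptance condition is arbitrary, there is no ranking with which to measure her progress. Instead, we construct a third run that can be bracketed in two ways. One bracketing matches the run of the consulted strategy, and the other matches hers.

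Section 2 recalls the definitions, and Section 3 develops the description of blocks. The main theorem is proved in Section 4 and the lower bounds in Section 5. Section 6 compares the bounds and shows that an aggregation alone does not guarantee finite-state strategies.

**Related Work.** Delay games go back to Hosch and Landweber [3]. For deterministic parity automata, Holtmann, Kaiser, and Thomas [2] proved that doubly-exponential lookahead suffices. Klein and Zimmermann [4] obtained an exponential upper bound, stated in [12] as $2^{n^2c+1}$ for $c$ colors, and a lower bound of $2^{\Omega(n)}$. For reachability conditions, they obtained the upper bound $2^n$ by pumping in a subset automaton. Their approach to parity conditions was extended to Prompt-LTL [5], max-automata [9], and parity automata with costs [10]. The framework of [11] unifies these results, and its journal version by Winter and Zimmermann [7] uses the same reduction. An earlier notion of finite-state strategy is due to Salzmann [6]. We know of no published improvement of the quadratic exponent for general aggregations.

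Simulating a strategy on long representatives of equivalence classes is the method of [2, 4, 11]. Our lower bound on the lookahead uses the bad pairs of [4]. Both lower bounds use the acceptance condition as storage, as Winter and Zimmermann do for weak Muller conditions [8].

## 2 Preliminaries

We follow [11]. All alphabets are finite and non-empty.

**Automata.** An $\omega$-automaton $\mathfrak A=(Q,\Sigma_I\times\Sigma_O,q_I,\delta,\mathrm{Acc})$ is deterministic and complete and has finitely many states. Runs are sequences of consecutive transitions, and $\mathrm{Acc}$ is an arbitrary set of infinite runs. The language $L(\mathfrak A)$ consists of the words whose run from $q_I$ is in $\mathrm{Acc}$. The *input* of a run is the $\Sigma_I$-component of the word it processes.

**Aggregations.** A *decomposition* of an infinite run is a factorization $\pi_0\pi_1\cdots$ into non-empty finite runs. It is *bounded* if $\sup_i|\pi_i|<\infty$. Let $s$ map non-empty finite runs to a finite set $M$. The *value sequence* of the decomposition is $s(\pi_0)s(\pi_1)\cdots$.

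Consider decompositions of runs $\rho$ and $\rho'$ with the same value sequence. The map $s$ is

- a *weak aggregation* if $\rho\in\mathrm{Acc}$ implies $\rho'\in\mathrm{Acc}$ whenever both decompositions are bounded;
- a *strong aggregation* if this implication holds whenever the decomposition of $\rho'$ is bounded.

Strong aggregations are weak. We write $s(\mathrm{Acc})$ for the set of value sequences of bounded decompositions of accepting runs. For a weak aggregation, a run with a bounded decomposition is thus accepting if, and only if, the value sequence is in $s(\mathrm{Acc})$. A *monitor* computes $s$ by updating the value in $M$ one transition at a time.

**Delay Games and Block Games.** A delay function is a map $f\colon\mathbb N\to\mathbb N\setminus\{0\}$. It is *constant* if $f(i)=1$ for all $i>0$. In round $i$ of the delay game $\Gamma_f(L)$, Player $I$ picks $f(i)$ input letters and Player $O$ then picks one output letter. She wins if the resulting pair of infinite words is in $L$.

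In the block game $\Gamma^d(L)$, Player $I$ picks blocks $a_0,a_1,\ldots\in\Sigma_I^d$, and Player $O$ picks $b_i\in\Sigma_O^d$ after seeing $a_0,\ldots,a_{i+1}$. The winner is determined in the same way. If she wins $\Gamma^d(L)$, then she wins $\Gamma_f(L)$ for the constant $f$ with $f(0)=2d$ [11, Lemma 1].

A *delay-aware strategy with $N$ states* is given by a set of $N$ states with an initial state $z_0$, a transition function $\Delta$, and an output function $\lambda$. It plays according to
$$z_{i+1}=\Delta(z_i,a_i),\qquad b_i=\lambda(z_i,a_i,a_{i+1}).$$

**The Summary Game.** For $w\in\Sigma_I^+$ and $q\in Q$, let
$$r_w(q)=\{(q',s(\pi))\mid \pi\text{ is a run from $q$ to $q'$ with input }w\}.$$
Call $w$ and $w'$ equivalent if $r_w=r_{w'}$. This relation has finite index. Let $R$ be the set of its infinite classes, and write $r_S=r_w$ for $w\in S$.

In round $i$ of the *summary game* $\mathcal S$, Player $I$ picks $S_i\in R$ and Player $O$ then picks a pair $(q_i,m_i)$. She wins if

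- $(q_0,m_0)=(q_I,\bot)$, where $\bot\notin M$,
- $(q_i,m_i)\in r_{S_{i-1}}(q_{i-1})$ for all $i>0$, and
- $m_1m_2\cdots\in s(\mathrm{Acc})$.

When $s$ is computed by a monitor, this is the game $\Gamma(L(\mathfrak B))$ of [11]. A transducer for $\mathcal S$ has an initial state $z_I$, transitions $z\mapsto zS$ for $S\in R$, and an output function $\mathrm{out}$. In round $i$, it plays $\mathrm{out}(z_IS_0\cdots S_i)$. Every strategy is implemented by a transducer if we allow infinitely many states.

**Arenas.** An arena is a finite directed multigraph without dead ends, with an initial vertex, whose vertices are divided between the players. Edges may carry labels, and every cycle contains a labeled edge. An objective is a set of infinite label sequences. A strategy with $h$ memory states updates its memory on every edge and chooses its moves from the current vertex and memory state.

## 3 What Has to Be Known About a Block?

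In this section and the next, fix $\mathfrak A$ and a weak aggregation $s$ with values in $M$. Put
$$n=|Q|,\quad \mu=|M|,\quad K=n\mu,\quad \ell=\lceil\log_2(K+1)\rceil,\quad D=4^K,\quad d_0=(\ell+1)D.$$

### 3.1 Types

The value of a concatenation need not be determined by the values of its factors. We first repair this without increasing the number of values.

Write $\sigma\sim\sigma'$ if these non-empty finite runs have the same first state, the same last state, and the same value. A *replacement* turns a run $x\sigma y$ into $x\sigma'y$, where $\sigma\sim\sigma'$ and $x,y$ may be empty. Two runs have the same *type* if finitely many replacements lead from one to the other.

Every type $t$ has a first state and a last state $\mathrm{end}(t)$. Types are unions of $\sim$-classes, so at most $K$ types start in any given state. Replacements can be carried out in any context. Hence, concatenation induces an associative product $tt'$, defined whenever $t'$ starts in $\mathrm{end}(t)$. We also use an identity $\varepsilon_q$ for each state $q$, which stands for the empty run at $q$. Identities do not count as types.

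**Lemma 1.** *Let $\pi_0\pi_1\cdots$ and $\pi'_0\pi'_1\cdots$ be bounded decompositions such that $\pi_i$ and $\pi_i'$ have the same type for every $i$. Then both runs are accepting or both are rejecting.*

*Proof.* By boundedness, only finitely many pairs $(\pi_i,\pi'_i)$ occur. Fix a sequence of replacements for each pair, and pad these sequences to a common length with trivial replacements. Carrying them out in parallel gives a finite sequence of boundedly decomposed runs that leads from the first run to the second.

It therefore suffices to treat the case $\pi_i=x_i\sigma_iy_i$ and $\pi'_i=x_i\sigma'_iy_i$ with $\sigma_i\sim\sigma'_i$. Refine both decompositions into these factors, omitting the empty ones. The refinements are bounded and have the same value sequence. The claim follows because $s$ is a weak aggregation. ∎

### 3.2 Bundles

A *bundle* is a non-empty set of types with a common first state, or the set $\{\varepsilon_{q_I}\}$. There are at most $n2^K$ bundles, each with at most $K$ elements.

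For a state $q$ and $w\in\Sigma_I^+$, let $q\cdot w$ be the bundle of types of runs from $q$ with input $w$. For a bundle $X$, put
$$tX=\{tx\mid x\in X\},\qquad X\cdot w=\bigcup_{x\in X}x\,(\mathrm{end}(x)\cdot w).$$
The empty word leaves $X$ unchanged. We have $(X\cdot u)\cdot v=X\cdot uv$ and $(q\cdot u)\cdot v=q\cdot uv$.

**Lemma 2.** *Let $X^0,X^1$ be bundles and let $u$ be an input word with $|u|\ge D$. There are a class $S\in R$ and a word $u'\in S$ with $X^0\cdot u'=X^0\cdot u$ and $X^1\cdot u'=X^1\cdot u$.*

*Proof.* As $x$ ranges over the non-empty prefixes of $u$, the pair $(X^0\cdot x,X^1\cdot x)$ takes at most $(2^K-1)^2<D$ values. So two prefixes give the same pair. Repeating the factor between them yields infinitely many words that satisfy both equations. Only finitely many words lie outside the classes in $R$. ∎

The word $u'$ need not be equivalent to $u$, and the class of $u$ may be finite. This is why our blocks can be shorter than those in [11].

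## 4 Computing Finite-state Strategies for Short Blocks

We now define a delay-free game in which every input word acts on at most two bundles. We then transfer strategies from the summary game to this game, and from there to block games.

### 4.1 The Halving Game

The *halving game* $\mathcal H$ is played in phases $i=0,1,\ldots$. Phase $i$ starts with a bundle $Z_i$, where $Z_0=\{\varepsilon_{q_I}\}$. Put $Y_0=Z_i$. The phase has two parts.

1. **Halving.** For $j=1,\ldots,\ell$, Player $I$ picks bundles $Y^0,Y^1$ with $Y^0\cup Y^1=Y_{j-1}$ and an input word $u_j$ with $|u_j|\ge D$. Player $O$ picks $e\in\{0,1\}$, and we set $Y_j=Y^e\cdot u_j$.

2. **Closing.** Player $I$ picks a type or identity $c_i$, a bundle $X$ of types starting in $\mathrm{end}(c_i)$ with
$$Y_\ell\subseteq c_iX,$$
and an input word $v$ with $|v|\ge D$. Player $O$ picks a type $g_i$ starting in $\mathrm{end}(c_i)$ and a bundle $Z_{i+1}$ of types starting in $\mathrm{end}(g_i)$ with
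$$g_iZ_{i+1}\subseteq X\cdot v.$$

Both players can always move. In particular, in the closing part Player $I$ can take an identity and $X=Y_\ell$, and Player $O$ can take any $g_i\in X$ and $Z_{i+1}=\mathrm{end}(g_i)\cdot v$.

In the sequence $c_0,g_0,c_1,g_1,\ldots$, the first element starts in $q_I$ and every other one starts where its predecessor ends. Player $O$ wins if there is an accepting run with a bounded decomposition into pieces of types
$$c_0g_0,\ c_1g_1,\ c_2g_2,\ \ldots$$
By Lemma 1, every run with such a decomposition is then accepting.

We count the states of a strategy only between phases. A *phase strategy* has a possibly infinite set of states and assigns a bundle $Z(z)$ to each state $z$. Its initial state is assigned $\{\varepsilon_{q_I}\}$. For each $z$, it prescribes how to play one phase starting with $Z(z)$. It also selects a successor state $z'$, depending only on $z$ and the moves in that phase, such that Player $O$'s closing bundle is $Z(z')$. Every strategy for $\mathcal H$ is a phase strategy whose states are the histories consisting of complete phases.

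### 4.2 Removing Delay via Halving

**Theorem 1.** *Let $\mathfrak A$ be an $\omega$-automaton with $n$ states, let $s$ be a weak aggregation for $\mathfrak A$ with $\mu$ values, and let*
$$d_0=(\lceil\log_2(n\mu+1)\rceil+1)\cdot4^{n\mu}.$$

1. *The following are equivalent:*
   - *(a) Player $O$ wins $\Gamma_f(L(\mathfrak A))$ for some constant delay function $f$.*
   - *(b) She wins $\mathcal S$.*
   - *(c) She wins $\mathcal H$.*
   - *(d) She wins $\Gamma^d(L(\mathfrak A))$ for every $d\ge d_0$.*

   *If $s$ is strong, then the word "constant" can be omitted in (a).*
2. *If she has a winning strategy for $\mathcal S$ with $N$ states, then for every $d\ge d_0$ she has a delay-aware winning strategy for $\Gamma^d(L(\mathfrak A))$ with at most $N$ states.*
3. *The game $\mathcal H$ can be played in an arena with $2^{O(n\mu)}$ vertices. If $s$ is given by a monitor, then this arena can be constructed in time $2^{O(n\mu)}\cdot|\delta|^{O(1)}$.*

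The proof uses three lemmas. The first is Item 1 of Theorems 1 and 2 in [11]. We include its proof to show that it needs no monitor.

**Lemma 3.** *Assume that Player $O$ wins $\Gamma_f(L(\mathfrak A))$, and that $f$ is constant or $s$ is strong. Then she wins $\mathcal S$.*

*Proof.* Fix a winning strategy $\tau$. When Player $I$ picks $S_i$, Player $O$ chooses some $w_i\in S_i$ that is long enough for the input $w_0\cdots w_i$ to determine the first $|w_0\cdots w_{i-1}|$ outputs of $\tau$. This is possible because $S_i$ is infinite. In round $0$, she plays $(q_I,\bot)$. In round $i>0$, she knows the piece $\pi_{i-1}$ of the resulting run that has input $w_{i-1}$, and she plays its last state and its value. This pair is in $r_{S_{i-1}}(q_{i-1})$. The run $\pi_0\pi_1\cdots$ is accepting.

If $f$ is constant, then she can use one fixed word of length at least $f(0)$ for each class, so the decomposition is bounded. If $s$ is strong, replace each $\pi_i$ by a fixed representative of its $\sim$-class. This gives a bounded decomposition of an accepting run with the same value sequence. In both cases, the value sequence is in $s(\mathrm{Acc})$. ∎

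**Lemma 4.** *A possibly infinite transducer that wins $\mathcal S$ can be turned into a winning phase strategy for $\mathcal H$ whose states are the reachable states of the transducer.*

*Proof.* Remove the unreachable states. The initial state $z_I$ is never re-entered, as the transducer would otherwise play $(q_I,\bot)$ after round $0$. For $z\ne z_I$, let $q(z)$ be the first component of $\mathrm{out}(z)$.

Let $z\ne z_I$, $S\in R$, and $\mathrm{out}(zS)=(q',m)$. As the transducer wins, there is a run from $q(z)$ to $q'$ with value $m$. All such runs have the same type, which we call $t(z,S)$. Put $t(z_I,S)=\varepsilon_{q_I}$. Assign to each state $z$ the bundle
$$Z(z)=\{t(z,S)\mid S\in R\}.$$
We have $\mathrm{end}(t(z,S))=q(zS)$, and $\mathrm{out}(zSS')\in r_S(q(zS))$ for all $S'\in R$. Therefore,
$$Z(zS)\subseteq\mathrm{end}(t(z,S))\cdot w\qquad\text{for all states $z$, all $S\in R$, and all }w\in S.\tag{1}$$

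Consider a phase that starts in state $z$. Player $O$ will choose classes $S_1,\ldots,S_{\ell+1}$ and feed them to the transducer. Write $z_j=zS_1\cdots S_j$ and $t_j=t(z_{j-1},S_j)$. She makes all choices by fixed rules that depend only on $z$ and the current phase. She maintains the invariant
$$t_1\cdots t_j\,Z(z_j)\subseteq Y_j\qquad(0\le j\le\ell).\tag{2}$$
For $j=0$, it holds because $Y_0=Z(z)$.

*Halving.* Suppose Player $I$ picks $Y^0,Y^1$, and $u_j$. By Lemma 2, she can choose $S_j\in R$ and $u'\in S_j$ such that $u'$ and $u_j$ have the same effect on both bundles. Since $t_j\in Z(z_{j-1})$, the invariant gives $t_1\cdots t_j\in Y_{j-1}$. She picks $e$ with $t_1\cdots t_j\in Y^e$. By (1),
$$t_1\cdots t_j\,Z(z_j)\subseteq Y^e\cdot u'=Y^e\cdot u_j=Y_j.$$

*Closing.* Suppose Player $I$ picks $c$, $X$, and $v$. By Lemma 2, she can choose $S_{\ell+1}\in R$ and $v'\in S_{\ell+1}$ with $X\cdot v'=X\cdot v$. By (2), we have $t_1\cdots t_{\ell+1}\in Y_\ell\subseteq cX$. So there is a $g\in X$ with
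$$cg=t_1\cdots t_{\ell+1}.\tag{3}$$
In particular, $\mathrm{end}(g)=\mathrm{end}(t_{\ell+1})$, and (1) yields
$$g\,Z(z_{\ell+1})\subseteq X\cdot v'=X\cdot v.$$
She plays $g$ and $Z(z_{\ell+1})$, and moves to the state $z_{\ell+1}$.

It remains to show that this strategy wins. The classes chosen in all phases of a play, together with the answers $(q_k,m_k)$ of the transducer, form a play of $\mathcal S$ that Player $O$ wins. For $k\ge1$, let $\sigma_k$ be a shortest non-empty run from $q_{k-1}$ to $q_k$ with value $m_k$. The decomposition $\sigma_1\sigma_2\cdots$ is bounded and its value sequence is in $s(\mathrm{Acc})$, so this run is accepting.

Now group its pieces by phases, with $\ell$ pieces for phase $0$ and $\ell+1$ pieces for each later phase. The result is a bounded decomposition, and by (3) its types are $c_0g_0,c_1g_1,\ldots$. ∎

In the last lemma, Player $O$ simulates the halving game and makes Player $I$'s moves herself. She uses them to perform a binary search.

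**Lemma 5.** *If Player $O$ has a winning phase strategy for $\mathcal H$, then she wins $\Gamma^d(L(\mathfrak A))$ for every $d\ge d_0$. If the phase strategy has $N$ states, then she has a delay-aware winning strategy with $N$ states.*

*Proof.* Let $z$ be a state of the phase strategy and let $a\in\Sigma_I^d$. Write $a=u_1\cdots u_\ell v$ with $|u_j|=D$, so that $|v|\ge D$. We simulate one phase from $z$, maintaining non-empty sets $Z(z)=C_0\supseteq C_1\supseteq\cdots\supseteq C_\ell$ with
$$Y_j=C_j\cdot u_1\cdots u_j.$$

In step $j$, use a fixed rule to write $C_{j-1}=C^0\cup C^1$, with both parts non-empty and of size at most $\lceil|C_{j-1}|/2\rceil$. The parts coincide if $C_{j-1}$ is a singleton. Let Player $I$ pick the bundles $C^0\cdot u_1\cdots u_{j-1}$ and $C^1\cdot u_1\cdots u_{j-1}$ and the word $u_j$. If the phase strategy answers with $e$, put $C_j=C^e$.

As $|C_0|\le K\le2^\ell$, the set $C_\ell$ is a singleton $\{c\}$. Let Player $I$ close with $c$, the bundle $X=\mathrm{end}(c)\cdot u_1\cdots u_\ell$, and the word $v$. This is legal, since $Y_\ell=cX$. The phase strategy answers with a type $g$ and a successor state $z'$.

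We denote $c$, $g$, and $z'$ by $c(z,a)$, $g(z,a)$, and $\Delta(z,a)$. Since $X\cdot v=\mathrm{end}(c)\cdot a$, we have
$$c(z,a)\in Z(z)\qquad\text{and}\qquad g(z,a)\,Z(\Delta(z,a))\subseteq\mathrm{end}(c(z,a))\cdot a.\tag{4}$$

Let $a'$ be another block. Apply the first part of (4) to $(z',a')$ and the second part to $(z,a)$. This gives
$$g(z,a)\,c(z',a')\in\mathrm{end}(c(z,a))\cdot a.$$
So there is an output block $b$ such that the run on $\binom ab$ from $\mathrm{end}(c(z,a))$ has type $g(z,a)\,c(z',a')$. Define $\lambda(z,a,a')=b$. Together with $\Delta$, this is a strategy for the block game with the same states and the same initial state as the phase strategy.

Consider a play with input blocks $a_0,a_1,\ldots$ and states $z_0,z_1,\ldots$. Put $c_i=c(z_i,a_i)$ and $g_i=g(z_i,a_i)$, so $c_0=\varepsilon_{q_I}$. Let $\pi_0\pi_1\cdots$ be the run on the outcome, cut into pieces of length $d$. By induction, $\pi_i$ starts in $\mathrm{end}(c_i)$ and has type $g_ic_{i+1}$.

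Fix a representative $\widehat t$ of every type $t$, and consider the run
$$\zeta=\widehat g_0\,\widehat c_1\,\widehat g_1\,\widehat c_2\,\widehat g_2\cdots.$$
As there are finitely many types, both of the decompositions
$$\zeta=(\widehat g_0)(\widehat c_1\widehat g_1)(\widehat c_2\widehat g_2)\cdots
\qquad\text{and}\qquad
\zeta=(\widehat g_0\widehat c_1)(\widehat g_1\widehat c_2)(\widehat g_2\widehat c_3)\cdots$$
are bounded. The first has types $c_ig_i$. The simulated phases form a play of $\mathcal H$ that is consistent with the winning phase strategy, so $\zeta$ is accepting. The second has the same types as $\pi_0\pi_1\cdots$. By Lemma 1, the run on the outcome is accepting as well. ∎

*Proof of Theorem 1.* Lemmas 3, 4, and 5 give (a) ⇒ (b) ⇒ (c) ⇒ (d), and (d) ⇒ (a) was recalled in Section 2. If $s$ is strong, then Lemma 3 applies to every delay function. This proves Item 1. Item 2 follows from Lemmas 4 and 5.

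For Item 3, observe that the words picked in $\mathcal H$ matter only through their effect on bundles. Give Player $I$ the vertices $(j,Y_j)$ for $0\le j\le\ell$. Give Player $O$ the vertices $(j,Y^0\cdot u_j,Y^1\cdot u_j)$ and $(c,X\cdot v)$, and label her closing edges with $cg$. The vertices determine the available moves, and the labels determine the winner. Strategies in this arena yield strategies for $\mathcal H$. For the converse, fix a witnessing move for each edge of Player $I$. There are at most $n2^K$ bundles and $n(K+1)$ choices of $c$, so the arena has $2^{O(K)}$ vertices.

Now let $s$ be given by a monitor. For each transition $x$, we can compute the pairs of $\sim$-classes of the form $([\pi],[x\pi])$, and those of the form $([\pi],[\pi x])$, by a reachability analysis with two copies of the monitor. Merge classes until each of these relations maps merged classes to merged classes. This computes the types in polynomial time, and their products can be evaluated on shortest representatives.

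Finally, consider the graph on pairs of bundles in which the input letters act on both components. The pairs obtainable by words of length at least $D$ are found by taking $D$ steps in this graph and then closing under reachability. All other conditions on edges are inclusions and equalities between sets of types. This gives the stated running time. ∎

**Corollary 1.** *Let $\mathfrak A$, $s$, and $d_0$ be as in Theorem 1. Assume that Player $O$ wins $\Gamma_f(L(\mathfrak A))$, and that $f$ is constant or $s$ is strong. Then she wins with constant lookahead $2d_0$.*

**Example 1.** For a parity automaton with $c$ colors, the maximal color of a run is a strong aggregation. Its types are triples consisting of a state, a color, and a state. So $\mathcal H$ is a parity game with $2^{O(nc)}$ vertices, and lookahead $2^{O(nc)}$ suffices. The theorem applies equally to the strong aggregation for parity automata with costs and, with respect to constant delay functions, to the weak one for max-automata (see [11, Example 1]).

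### 4.3 Counting States

Item 2 of Theorem 1 preserves the number of states of a given strategy for $\mathcal S$. The generic bound on that number in [11] still contains a factor of $2^{O(n^2\mu)}$. A direct argument removes the square here too, and it works for every block length.

Say that $s$ has *memory* $h$ if there is an objective $W\subseteq M^\omega$ with two properties:

- A boundedly decomposed run is accepting if, and only if, its value sequence is in $W$.
- In every arena in which Player $O$ wins for the objective $W$, she wins with $h$ memory states.

For instance, the aggregation by maximal colors has memory $1$, by positional determinacy of parity games [1].

**Theorem 2.** *Let $\mathfrak A$ have $n$ states and a weak aggregation with $\mu$ values and memory $h$, and let $d\geq1$. If Player $O$ wins $\Gamma^d(L(\mathfrak A))$, then she has a delay-aware winning strategy with at most $h\cdot2^{n\mu}$ states.*

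*Proof.* Build an arena in which Player $I$ owns the initial vertex $\iota$ and all non-empty sets $Z\subseteq Q\times M$. For each block $a$, he has an edge from $\iota$ to $r_a(q_I)$ and an edge from $Z$ to $(Z,a)$. The vertex $(Z,a)$ belongs to Player $O$. For each $(q,m)\in Z$, she has an edge labeled $m$ from $(Z,a)$ to $r_a(q)$.

She wins for the objective $W$. Once $a_0,\ldots,a_{i+1}$ have been picked, her strategy for the block game determines the piece of the run with input $a_i$. She picks its last state and its value.

Hence, she wins with $h$ memory states. The states of our delay-aware strategy are $\iota$ and the pairs consisting of a set $Z$ and a memory state. There are $1+h(2^{n\mu}-1)\le h2^{n\mu}$ of them. On a block $a$, the transition function simulates the arena up to the next vertex of Player $I$.

The state $z_i$ and the block $a_i$ determine the automaton state $q_i$ that is picked in this transition, where $q_0=q_I$. Together with $a_{i+1}$, they also determine her next choice $(q_{i+1},m_{i+1})\in r_{a_i}(q_i)$. Let $\lambda(z_i,a_i,a_{i+1})$ be an output block that leads from $q_i$ to $q_{i+1}$ on input $a_i$ with value $m_{i+1}$. The run on the outcome has a bounded decomposition with value sequence $m_1m_2\cdots\in W$, so it is accepting. ∎

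## 5 Lower Bounds

Both lower bounds use the same acceptance condition. Let $\Lambda$ be a set of $\mu-2\geq1$ colors, and let $M=\Lambda\cup\{0,1\}$. Define a product on $M$ in which $1$ is neutral, $0$ is absorbing, every color is idempotent, and distinct colors multiply to $0$.

An *agreement automaton* labels its transitions with elements of $M$. It accepts a run if no prefix has product $0$, that is, if the label $0$ does not occur and at most one color occurs. The product of the labels is computed by a monitor. It is a strong aggregation, since a run $\pi_0\pi_1\cdots$ is accepting exactly if all products $s(\pi_0)\cdots s(\pi_i)$ are non-zero. It has memory $\mu$, since storing the product turns this objective into a safety condition.

The automata below have a sink whose loops are labeled $1$. To *fail* means to move to the sink with label $0$. Labels that are not specified are $1$.

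### 5.1 Lookahead

A *bad pair* in a word over a linearly ordered alphabet consists of two occurrences of the same letter with only smaller letters in between. Over $k$ letters, every word of length $2^k$ contains a bad pair, and some word of length $2^k-1$ contains none [4, proof of Theorem 3.1].

**Theorem 3.** *Let $n\ge5$, $\mu\ge3$, and $k=(n-4)(\mu-2)$. There is an agreement automaton $\mathfrak A$ with $n$ states and $\mu$ values, over alphabets of size $O(k)$, such that Player $O$ wins $\Gamma_f(L(\mathfrak A))$ if, and only if, $f(0)>2^k$.*

*Proof.* The states are $q_I$, *search*, *wait*, the sink, and a set $V$ of $n-4$ further states. Order $U=V\times\Lambda$ linearly. Let $\Sigma_I=U\cup\{\dagger_s,\dagger_w\}$ and $\Sigma_O=\Lambda\cup\{\mathsf s,\mathsf w\}$. The transitions are as follows.

- From $q_I$, move to *wait* on output $\mathsf w$, and to *search* otherwise.
- In *wait*, stay on inputs from $U$, fail on $\dagger_w$, and move to the sink on $\dagger_s$.
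- In *search* and in the states of $V$, fail on $\dagger_s$ and move to the sink on $\dagger_w$.
- In *search*, on input $(y,\kappa)\in U$, move to $y$ with label $\kappa$ if the output is $\kappa$. Otherwise, stay.
- In $y\in V$, on input $j\in U$ and output $\kappa\in\Lambda$, stay with label $\kappa$ if $j<(y,\kappa)$, and move to the sink with label $\kappa$ if $j=(y,\kappa)$. In all remaining cases, fail.

All colors on an accepting run agree. So, while only inputs from $U$ are read, such a run can get from *search* to the sink only by following a bad pair. Conversely, Player $O$ can follow a bad pair with letter $(y,\kappa)$ by playing $\mathsf s$ before its first position and $\kappa$ from there on.

Let $f(0)>2^k$. Before her first move, Player $O$ sees the $2^k$ input letters that follow the first one. If they contain a dagger, she chooses whichever of *search* and *wait* does not fail on the first dagger, and stays there until it arrives. Otherwise, they contain a bad pair. She then chooses *search* and follows that pair. In both cases, she wins.

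Let $f(0)\le2^k$. Player $I$ starts with an arbitrary letter, followed by a word in $U^{f(0)-1}$ without a bad pair. Once Player $O$ has chosen between *search* and *wait*, he continues with $\dagger_s$ or $\dagger_w$, respectively. The run cannot reach the sink with a non-zero product before this dagger. So it is rejecting. ∎

### 5.2 States

The next proof is a fooling argument of the kind used in one-way communication complexity. Player $I$ places a challenge across the boundary between two blocks.

**Theorem 4.** *Let $n,\mu\ge3$ and $k=(n-2)(\mu-2)$. There is an agreement automaton $\mathfrak A$ with $n$ states and $\mu$ values, over an input alphabet of size $2^{O(k)}$, with the following property. For every $d\geq1$, Player $O$ wins $\Gamma^d(L(\mathfrak A))$, but every delay-aware winning strategy has at least*
$$\binom{k}{\lceil k/2\rceil}\ge\frac{2^k}{k+1}$$
*states.*

*Proof.* The states are $q_I$, the sink, and a set $V$ of $n-2$ further states. Let $\Sigma_O=U=V\times\Lambda$ and $p=\lceil k/2\rceil$. The input letters are $\#$ and all pairs $(X,Y)$ of subsets of $U$ with $|X|=p$ and $|Y|=k-p+1$. The transitions are as follows.

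- In $q_I$, stay on input $\#$. On input $(X,Y)$ and output $(y,\kappa)$, move to $y$ with label $\kappa$ if $(y,\kappa)\in X$. Otherwise, fail.
- In $y\in V$, move to the sink on input $\#$. On input $(X,Y)$ and output $(y',\kappa)$, move to the sink with label $\kappa$ if $y'=y$ and $(y',\kappa)\in Y$. Otherwise, fail.

Suppose that the first input letter other than $\#$ has first component $X$, and that the next letter is a pair with second component $Y$. Then Player $O$ wins exactly if she plays the same element of $X\cap Y$ at both positions. This set is non-empty, as $|X|+|Y|>k$. If the next letter is $\#$, any element of $X$ will do, and on input $\#^\omega$ she wins anyway. In a block game she always knows the next input letter, so she wins for every $d$.

Now fix a delay-aware winning strategy and a set $Y_0$ of size $k-p+1$. We claim that the blocks $\#^{d-1}(X,Y_0)$ with $|X|=p$ lead from the initial state to pairwise distinct states.

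Suppose that $X\ne X'$ lead to the same state $z$. As $|X\cap X'|\le p-1$, there is a set $Y$ of size $k-p+1$ that is disjoint from $X\cap X'$. Continue both plays with the blocks $a_1=(X,Y)\#^{d-1}$ and $a_2=\#^d$. In both plays, the second output block is $\lambda(z,a_1,a_2)$. Its first letter has to be in $X\cap Y$ and in $X'\cap Y$, which is impossible. ∎

## 6 Discussion

The table compares the bounds for $n$ states and $\mu$ values. Its last row assumes that the aggregation has memory $h$, and the lower bound in that row is attained with $h\le\mu$.

| | Upper bound from [11] | New upper bound | Lower bound as $n,\mu\to\infty$ |
|---|---|---|---|
| Size of the delay-free game | $2^{O(n^2\mu)}$ | $2^{O(n\mu)}$ | — |
| Block length | $2^{n^2(\mu+1)}$ | $O(4^{n\mu}\log(n\mu+1))$ | $2^{(1-o(1))n\mu}$ |
| States of delay-aware strategies | $h\cdot2^{O(n^2\mu)}$ | $h\cdot2^{n\mu}$ | $2^{(1-o(1))n\mu}$ |

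The lower bounds concern the framework as a whole. A particular acceptance condition may admit a better dependence on $\mu$.

Theorem 1 bounds the block length without any assumption on memory, whereas the statements about finite-state strategies are conditional. The following example shows that they have to be. It also shows that Theorem 1 covers games that no finite-state strategy wins.

**Example 2.** Let $\Sigma_I=\{\#,!\}$ and $\Sigma_O=\{0,1\}$. Call an input *sparse* if it contains infinitely many letters $!$ and the distances between consecutive ones tend to infinity. The *answers* are the outputs at the positions of these letters. Consider the one-state automaton that rejects exactly if the input is sparse and the sequence of answers is ultimately periodic. Player $O$ wins without lookahead, by answering with a fixed sequence that is not ultimately periodic.

Give a finite run the value *none* if it contains no letter $!$, its answer if it contains exactly one, and *many* otherwise. A monitor computes this map. To see that it is a strong aggregation, let $\rho'$ be a rejecting run with a bounded decomposition. Only finitely many of its pieces have the value *many*, and infinitely many have the value $0$ or $1$. The number of pieces between consecutive pieces of the latter kind tends to infinity. Hence, every run $\rho$ with the same value sequence has a sparse input, and the answers of $\rho$ and $\rho'$ have a common suffix. So $\rho$ is rejecting.

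However, no delay-aware strategy with finitely many states wins, for any block length $d$. Suppose it has $N$ states, and let $A={!}\,\#^{d-1}$ and $B=\#^d$. Player $I$ plays the sparse input
$$A\,B^{N!}\,A\,B^{2\cdot N!}\,A\,B^{3\cdot N!}\cdots.$$
All words $B^{i\cdot N!}$ with $i\ge1$ induce the same map on the $N$ states. So the states $z$ in which the blocks $A$ are read form an ultimately periodic sequence. The answers are the first letters of the blocks $\lambda(z,A,B)$, and thus they are ultimately periodic as well.

## 7 Conclusion

For deterministic automata with $n$ states and a strong aggregation with $\mu$ values, the lookahead needed in the worst case is $2^{\Theta(n\mu)}$, for $n\ge5$ and $\mu\ge3$. The upper bound needs no monitor and preserves the number of states of strategies for the summary game. With respect to constant delay functions, it extends to weak aggregations.

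Two questions remain open. First, the base of the exponential in the block length lies between $2$ and $4$, and we have not determined it. Second, our lower bounds use alphabets that grow with $n$ and $\mu$, and we do not know whether the same exponents can be reached over fixed alphabets.
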